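# A Sharp Computational Threshold for Here-and-Now Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic linear complementarity problems in which the decision precedes the random event. Every matrix lies within spectral distance $\rho<1$ of the identity, so each scenario alone is easy. For two models we find the exact value of $\rho$ at which the stochastic problem becomes intractable.

In the first model there are finitely many scenarios, and each row is evaluated by a risk measure from a fixed finite family. The family determines an explicit constant $\Gamma$. If $\rho\Gamma<1$, the solution is unique, and it can be approximated in polynomial time when the risk measures are efficiently computable. If $\rho\Gamma>1$, uniqueness can fail and finding an approximate solution is PPAD-hard, even for symmetric positive definite matrices.

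The second model is the recourse problem of Lin and Fukushima, with $m$ variables, unit recourse prices, and matrices in an affine space of dimension $k\ge1$. Its threshold is $\tau:=\rho\sqrt{k+1}=1$. For $\tau<1$ we obtain a feasible point within a factor $7\sqrt{m/(1-\tau)}$ of the global optimum, in polynomial time when there are finitely many scenarios. Unless P = NP, neither exponent $1/2$ can be lowered, and for $\tau\ge1$ no factor $2^{\mathrm{poly}(m)}$ is attainable.

**Key Words.** stochastic linear complementarity problem, here-and-now decision, recourse, risk measure, condition number, approximation algorithm, PPAD-hardness.

## 1 Introduction

Many equilibrium models lead to a linear complementarity problem (LCP) with a random map
$$F(y,\omega):=M(\omega)y+q(\omega),\qquad y\in\Re^m,\ \omega\in\Omega .$$
A vector $y$ chosen before $\omega$ is known will rarely solve the LCP in every scenario. Lin and Fukushima [17] therefore proposed the recourse problem
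$$
\begin{array}{ll}
\text{minimize} & E_\omega[d^Tz(\omega)]\\
\text{subject to} & 0\le y\perp F(y,\omega)+z(\omega)\ge0,\quad z(\omega)\ge0,\quad \omega\in\Omega,
\end{array}\tag{1.1}
$$
where $d>0$. They treated it as a special stochastic mathematical program with complementarity constraints and gave penalty methods for finitely many scenarios. The limit points of these methods are stationary under conditions that include their feasibility. This leaves open when a feasible decision of provable quality can be computed efficiently.

Feasibility in (1.1) depends on the worst case of each row of $F$. It is therefore natural to study, along with (1.1), the risk-averse problem
$$
0\le y\perp G(y)\ge0,\qquad G(y)[i]:=R_i\big(F(y,\omega_1)[i],\dots,F(y,\omega_L)[i]\big).\tag{1.2}
$$
Here $\Omega=\{\omega_1,\dots,\omega_L\}$, and each $R_i$ belongs to a fixed finite family $\mathcal R$ of risk measures. By a *risk measure* we mean a nondecreasing function $R:\Re^L\to\Re$ with $R(0)=0$ and $R(X+c\mathbf 1)=R(X)+c$. Convexity and homogeneity are not required.

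Throughout the paper we assume that
$$
\|M(\omega)-I\|\le\rho<1,\qquad \omega\in\Omega.\tag{1.3}
$$
Each scenario is then a strongly monotone LCP. In particular, suppose the matrices are symmetric and all their eigenvalues lie in one interval $[\lambda,\kappa\lambda]$ with $\lambda>0$. After a rescaling of $y$, (1.3) holds with $\rho=(\kappa-1)/(\kappa+1)$.

A risk measure is Lipschitz continuous, and its gradients, where they exist, are probability vectors. Let $\mathcal G$ be the closure of the set of all gradients of members of $\mathcal R$, and put
$$
\Gamma:=\max\Big\{\sum_{\ell=1}^L\Big(\sum_j\nu_j\,\xi_j[\ell]^2\Big)^{1/2}\ \Big|\ \xi_j\in\mathcal G,\ \nu_j>0,\ \sum_j\nu_j=1\Big\}.\tag{1.4}
$$
The sums over $j$ are finite. The maximum is attained because the convex hull of a compact subset of $\Re^L$ is compact. Our results are the following.

- **Problem (1.2) has the threshold $\rho\Gamma=1$.** Below it, the solution is unique and is the fixed point of a contraction. Above it, there may be several solutions, and finding an approximate one is PPAD-hard (Theorems 4.1 and 4.2). This holds for every family $\mathcal R$.
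- **Problem (1.1) has the threshold $\tau:=\rho\sqrt{k+1}=1$,** when the matrices lie in an affine space of dimension $k\ge1$. For $d=\mathbf 1$, finitely many scenarios, and $\tau<1$ bounded away from zero, the best polynomial-time ratio is $\sqrt{m/(1-\tau)}$ up to a factor $m^{o(1)}$, unless P = NP. For $\tau\ge1$, even exponential ratios are NP-hard (Theorems 4.3 and 4.4).

The lower bounds also apply to the full model of [17], which contains (1.1). The algorithms concern problems without upper-level variables.

Other here-and-now formulations include the expected value problem [14] and expected residual minimization [1]. Xie and Shanbhag [20] obtained convex robust counterparts based on the gap function. Cui, Shanbhag and Yousefian [4] bounded the complexity of computing stationary points of stochastic programs with a strongly monotone lower level. These results do not bound the cost in (1.1).

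For the worst-case risk measure, (1.2) is a piecewise linear problem related to the vertical and order LCPs of [3, 12]. There, uniqueness is governed by matrices assembled from the rows of different scenarios. We use the same idea, and $\rho\Gamma$ is the exact bound on how far such matrices can be from the identity. Risk-averse equilibria arise in capacity expansion [6]. They can be nonunique even with strictly concave objectives [11], and games whose players do not maximize expectations can be NP-hard [8]. We know of no earlier result that locates the onset of hardness for (1.1) or (1.2). The quantity $2\log\Gamma$ is known in information theory as the capacity of order two of $\mathcal G$, in the sense of Sibson [19].

Section 2 computes $\Gamma$ in examples. Section 3 gives reformulations and Lipschitz estimates, and Section 4 contains the main theorems.

We write $w[i]$ for the $i$th coordinate of $w$, $e_i$ for a unit coordinate vector, and $\mathbf 1$ for the vector of ones. The operations $\min$ and $w_+:=\max(w,0)$ act componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $d_{\min}:=\min_i d[i]$. An *$\epsilon$-solution* of (1.2) is a vector $y$ with $\|\min(y,G(y))\|_\infty\le\epsilon$. The data are measurable and $q(\cdot)$ is bounded. In statements about running time, $\Omega$ is finite and the data are rational and written in binary.

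## 2 Examples

The first example explains the two models.

**Example 2.1** Let $y[i]$ be the level of activity $i$, and let $F(y,\omega)[i]$ be its unit cost minus its price. A price-taking operator with a positively homogeneous risk measure $R_i$ chooses a level $t\ge0$ to minimize $t\,G(y)[i]$. Thus (1.2) describes the market equilibria. In (1.1), the recourse $z(\omega)$ is a levy that makes $y$ an equilibrium in every scenario. If $M(\omega)$ is symmetric and $\omega$ is known in advance, the equilibrium is simply the solution of a strictly convex quadratic program.

The second example gives the critical condition number $\kappa^*:=(\Gamma+1)/(\Gamma-1)$ for some common risk measures.

**Example 2.2** If $\mathcal G$ is invariant under permutations of the scenarios, then
$$\Gamma=\sqrt L\,\max_{\xi\in\mathcal G}\|\xi\|.$$
The Cauchy–Schwarz inequality gives "$\le$", and equal weights on the cyclic shifts of a longest $\xi$ give equality. For equally likely scenarios we obtain the following values.

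| Risk measure | $\Gamma$ | $\kappa^*$ |
|---|---|---|
| Expectation | $1$ | $\infty$ |
| Worst case, any quantile, or entropic risk | $\sqrt L$ | $(\sqrt L+1)/(\sqrt L-1)$ |
| CVaR with tail mass $\alpha$, where $\alpha L$ is an integer | $1/\sqrt\alpha$ | $(1+\sqrt\alpha)/(1-\sqrt\alpha)$ |

Thus $\kappa^*=3+2\sqrt2$ for the worse of two scenarios, and $\kappa^*\approx1.576$ for the conditional value-at-risk (CVaR) with $\alpha=0.05$.

For an arbitrary family, Jensen's inequality shows that $\Gamma\ge1$, with strict inequality whenever $\mathcal G$ has two points. Hence $\Gamma=1$ exactly when all members of $\mathcal R$ are the expectation under one common distribution.

## 3 Reformulations

By [17, Corollaries 3.1 and 3.2], a vector $y\ge0$ admits a recourse in scenario $\omega$ exactly when $y[i]F(y,\omega)[i]\le0$ for all $i$. The cheapest recourse is then $(-F(y,\omega))_+$. Put
$$H(y)[i]:=\sup_{\omega\in\Omega}F(y,\omega)[i].$$
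Problem (1.1) becomes
$$
\begin{array}{ll}
\text{minimize} & V(y):=E_\omega\big[d^T(-F(y,\omega))_+\big]\\
\text{subject to} & y\ge0,\quad y[i]\,H(y)[i]\le0,\quad i=1,\dots,m.
\end{array}\tag{3.1}
$$
We will compare its feasible points with the solution of the expected value problem. Let $\Phi(y):=\min(y,E_\omega[F(y,\omega)])$.

**Lemma 3.1** *The map $\Phi$ has exactly one zero $y^0$, and*
$$\|\Phi(y)-\Phi(y')\|\ge(1-\rho)\|y-y'\|\qquad\text{for all }y,y'.$$
*If $y$ is feasible for (3.1), then $\|\Phi(y)\|\le V(y)/d_{\min}$.*

*Proof:* By (1.3), the map $y-\Phi(y)=(y-E_\omega[F(y,\omega)])_+$ is $\rho$-Lipschitz. This gives the first two assertions. If $y$ is feasible, then for each $i$ either $y[i]=0$ or $E_\omega[F(y,\omega)[i]]\le0$. In both cases
$$|\Phi(y)[i]|=\big(-E_\omega[F(y,\omega)[i]]\big)_+\le E_\omega\big[(-F(y,\omega)[i])_+\big].$$
Summing over $i$ completes the proof. ∎

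We also need the known fact that cutting planes compute fixed points of nonexpansive maps; see [15].

**Lemma 3.2** *Let $0<\epsilon\le1\le D$. Suppose $f:\Re^m\to\Re^m$ is nonexpansive, has a fixed point of norm at most $D$, and can be evaluated to any number of digits in polynomial time. Then a point with $\|y-f(y)\|\le\epsilon$ can be found in time polynomial in the input size and $\log(D/\epsilon)$.*

*Proof:* Let $y^*$ be such a fixed point and put $r:=y-f(y)$. From $\|y-r-y^*\|\le\|y-y^*\|$ we get $r^T(y-y^*)\ge\|r\|^2/2$. If $\|r\|\ge\epsilon/2$, then $r^T(y-y')\ge\epsilon^2/16$ for every $y'$ in the ball of radius $\epsilon/8$ about $y^*$. Thus a polynomial number of digits of $r$ either certifies $\|r\|\le\epsilon$ or separates $y$ from that ball. The ellipsoid method [13], started from the ball of radius $D+1$ about the origin, must meet the first case within polynomial time. ∎

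We next estimate the Lipschitz constants of $y-G(y)$ and $y-H(y)$.

### 3.1 Discrete case

For $R_1,\dots,R_m\in\mathcal R$ and $u_1,\dots,u_L\in\Re^m$, let $\mathbf R(u)\in\Re^m$ have the coordinates $R_i(u_1[i],\dots,u_L[i])$.

**Theorem 3.1** *For all $u$ and $u'$,*
$$\|\mathbf R(u)-\mathbf R(u')\|\le\Gamma\max_\ell\|u_\ell-u'_\ell\|.\tag{3.2}$$
*Consequently, $y\mapsto y-G(y)$ is $\rho\Gamma$-Lipschitz.*

*Proof:* Let $\|v\|=1$ and $h_\ell:=u_\ell-u'_\ell$. By the mean value theorem for Lipschitz functions [2, Theorems 2.3.7 and 2.5.1], the $i$th coordinate of $\mathbf R(u)-\mathbf R(u')$ equals $\sum_\ell\xi[\ell]h_\ell[i]$ for some $\xi$ in the convex hull of $\mathcal G$. A linear function attains its maximum over that hull on $\mathcal G$. Hence there are $\xi_1,\dots,\xi_m\in\mathcal G$ with
$$
v^T(\mathbf R(u)-\mathbf R(u'))\le\sum_{\ell}\sum_i v[i]\,\xi_i[\ell]\,h_\ell[i]\le\sum_\ell\Big(\sum_i v[i]^2\xi_i[\ell]^2\Big)^{1/2}\|h_\ell\| .
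$$
Now (1.4), with the weights $v[i]^2$, gives (3.2). Finally, $G(y)-y=\mathbf R(u)$ for $u_\ell=(M(\omega_\ell)-I)y+q(\omega_\ell)$. ∎

### 3.2 Continuous case

For the worst case, the number of scenarios can be replaced by a dimension. We use the theorem of Kiefer and Wolfowitz [16]: if a compact set $\mathcal K$ spans a linear space of dimension $p$, there is a probability measure $\pi$ on $\mathcal K$ such that $\max_{\mathcal K}\varphi^2\le p\int\varphi^2\,d\pi$ for every linear functional $\varphi$.

**Theorem 3.2** *Let $\Omega$ be arbitrary, and suppose the matrices $M(\omega)$ lie in an affine space of dimension $k$. Then $y\mapsto y-H(y)$ is $\rho\sqrt{k+1}$-Lipschitz.*

*Proof:* Let $\mathcal K$ be the closure of $\{M(\omega)-I\mid\omega\in\Omega\}$. It spans a space of dimension at most $k+1$. Take $\pi$ as above and put $h:=y-y'$. Then
$$
\|H(y)-H(y')-h\|^2\le\sum_i\max_{A\in\mathcal K}\,(Ah)[i]^2\le(k+1)\int\|Ah\|^2\,d\pi(A)\le(k+1)\rho^2\|h\|^2 .
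$$
This is the assertion. ∎

No restriction is placed here on the dimension of the uncertainty in $q$.

## 4 Algorithms and Matching Lower Bounds

### 4.1 The risk-averse problem

The positive side follows at once from Section 3.

**Theorem 4.1** *(a) If $\rho\Gamma<1$, then (1.2) has exactly one solution. Its norm is at most $\|G(0)\|/(1-\rho\Gamma)$, and the iteration $y\leftarrow(y-G(y))_+$ converges to it with rate $\rho\Gamma$.*

*(b) Let $\rho\Gamma\le1$, and suppose the members of $\mathcal R$ can be evaluated to any number of digits in polynomial time. Given $0<\epsilon\le1\le D$ such that (1.2) has a solution of norm at most $D$, an $\epsilon$-solution can be found in time polynomial in the input size and $\log(D/\epsilon)$.*

*Proof:* The map $f(y):=(y-G(y))_+$ is $\rho\Gamma$-Lipschitz by Theorem 3.1, and $y-f(y)=\min(y,G(y))$. Apply the contraction principle and Lemma 3.2. ∎

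The next theorem shows that the range of $\rho$ in Theorem 4.1 is optimal for every family of risk measures.

**Theorem 4.2** *Fix $\mathcal R$ and $\rho<1$ with $\rho\Gamma>1$.*

*(a) Some instance of (1.2) with symmetric matrices satisfying (1.3) has more than one solution.*

*(b) There is a constant $\epsilon>0$ for which finding an $\epsilon$-solution of (1.2) is PPAD-hard. This holds for instances that have a solution in $[0,1]^m$ and whose matrices are symmetric and satisfy (1.3).*

We use Rubinstein's theorem [18] that, for some constant accuracy, finding an approximate Nash equilibrium of a polymatrix game of degree three with two actions per player is PPAD-hard; see also [5]. After rescaling, it says that the following problem is PPAD-hard for some constant $\epsilon_0>0$. The input consists of $b\in[-1,1]^n$ and a matrix $W\in[-1,1]^{n\times n}$ with zero diagonal, supported on the edges of a graph of maximum degree three. The task is to find $s\in[-1,1]^n$ such that
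$$
(t-s[j])\,(Ws+b)[j]\ge-\epsilon_0\qquad\text{for all } j \text{ and all } t\in[-1,1].\tag{4.1}
$$

The idea of the proof is to build a block of variables on which $G$ is monotone and almost vanishes along a segment. Weak couplings then determine the position of each block on its segment. The couplings are symmetric, but their effect is not, because different rows weight the scenarios differently.

*Proof:* **Step 1: The block.** Take a maximizer in (1.4) and split each of its terms into two terms of equal weight. This gives $\xi_1,\dots,\xi_N\in\mathcal G$. Let $v\in\Re^N$ be the unit vector whose squared entries are the weights, with opposite signs on the two members of each pair. Let $\bar v$ be its componentwise absolute value, and put
$$D_\ell:=\mathrm{diag}(\xi_1[\ell],\dots,\xi_N[\ell]),\qquad \Pi:=I-vv^T.$$
Then $\sum_\ell D_\ell=I$ and $\sum_\ell\|D_\ell v\|=\Gamma$.

Choose symmetric orthogonal matrices $Q_\ell$ with $\|D_\ell v\|\,Q_\ell v=D_\ell v$. A reflection or the identity will do. By (1.4), $\sum_\ell\|D_\ell u\|\le\Gamma$ for every unit vector $u$, so $P:=\Gamma^{-1}\sum_\ell D_\ell Q_\ell$ has norm at most one. Since $v^TPv=1$, it follows that $Pv=v$. Define
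$$\beta:=\tfrac12(\rho-\Gamma^{-1})>0,\qquad B_\ell:=I-\Gamma^{-1}Q_\ell+\beta\Pi .$$
These matrices are symmetric, and
$$
\|B_\ell-I\|\le\rho-\beta,\qquad\sum_\ell D_\ell B_\ell v=0.\tag{4.2}
$$

If every $D_\ell v$ were parallel to $v$, we would have $\Gamma=1$, contrary to $\rho\Gamma>1$. We may therefore assume that $\Pi D_1v\ne0$. The vector $a:=\Pi D_1v/\|\Pi D_1v\|^2$ satisfies
$$
a^Tv=0,\qquad v^TD_1a=1.\tag{4.3}
$$

Let $\theta>0$ be a small constant. The constants in $O(\cdot)$ below depend only on the objects chosen so far. They do not depend on $\theta$, on $n$, or on the number $\delta$ chosen next.

For each $i\le N$, choose $R_i\in\mathcal R$ and a point $X_i$ at which $R_i$ is differentiable and $\|\nabla R_i(X_i)-\xi_i\|\le\theta^2$. Adding a multiple of $\mathbf 1$ to $X_i$, we arrange that $R_i(X_i)=0$. For $u_1,\dots,u_L\in\Re^N$, let
$$\Psi(u)[i]:=\delta^{-1}R_i\big(X_i+\delta(u_1[i],\dots,u_L[i])^T\big).$$
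By differentiability, we can fix a rational $\delta\in(0,1/3]$ so small that
$$
\Psi(u)=\sum_\ell D_\ell u_\ell+O(\theta^2)\qquad\text{whenever }\max_\ell\|u_\ell\|\le3.\tag{4.4}
$$
Moreover, $\Psi(0)=0$, and $\Psi$ satisfies (3.2) for all arguments.

For arbitrary $c_1,\dots,c_L\in\Re^N$, consider the map
$$T(x):=\Psi\big((B_\ell x+c_\ell)_\ell\big)=x+\beta\Pi x+\Psi\big((c_\ell-\Gamma^{-1}Q_\ell x)_\ell\big).$$
The last term is nonexpansive in $x$ by (3.2). Hence
$$
(T(x)-T(x'))^T(x-x')\ge\beta\|\Pi(x-x')\|^2\qquad\text{for all }x,x'.\tag{4.5}
$$

**Step 2: Two solutions.** Write $y=\delta(\bar v+x)$ and define
$$F(y,\omega_\ell)[i]:=X_i[\ell]+\delta\big((B_\ell-\theta vv^T)x\big)[i].$$
The matrices are symmetric and satisfy (1.3) if $\theta\le\beta$. The supports of the nonnegative vectors $y^\pm:=\delta(\bar v\pm v)$ partition $\{1,\dots,N\}$. By (4.2) and (4.4),
$$G(y^\pm)=\delta\big(\mp\theta v+O(\theta^2)\big).$$
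For small $\theta$, this vector is negative on the support of $y^\pm$ and positive elsewhere. Add to every $q(\omega_\ell)$ the positive vector that equals $-G(y^+)$ on the support of $y^+$ and $-G(y^-)$ on the support of $y^-$. Both $y^+$ and $y^-$ are then solutions. This proves (a).

**Step 3: The reduction.** Given $W$ and $b$, use $n$ blocks $y_j=\delta(\bar v+x_j)\in\Re^N$. Put
$$g_j:=b[j]\,a+\sum_{h=1}^n\big(W_{jh}\,av^T+W_{hj}\,va^T\big)x_h .$$
Row $i$ of block $j$ uses the risk measure $R_i$. Its value in scenario $\ell$ is
$$
X_i[\ell]+\delta\,(B_\ell x_j+c_{\ell j})[i],\qquad c_{1j}:=\theta g_j,\qquad c_{\ell j}:=0\quad(\ell\ge2).\tag{4.6}
$$
These affine functions of $y$ have symmetric matrices, with at most four nonzero blocks in each block row.

Only finitely many real constants occur in (4.6). Replace them by fixed rational approximations, keeping the symmetry and the block pattern. Choose these so that each matrix entry changes by $O(\theta^2)$ and each entry of $q(\omega_\ell)$ by $O(\delta\theta^2)$. The resulting instance is computable in polynomial time. By (4.2), its matrices are within $\rho-\beta+O(\theta)\le\rho$ of the identity.

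**Step 4: Every solution solves the game.** We allow a further shift of $O(\delta\theta^2)$ in each entry of the vectors $q(\omega_\ell)$. Let $G_j$ be the $j$th block of $G$. Suppose that $y\ge0$ satisfies
$$
G_j(y)^T\big(\delta(\bar v+tv)-y_j\big)\ge0\qquad\text{for all }j\text{ and all }t\in[-1,1].\tag{4.7}
$$
Every solution does so, because $\bar v+tv\ge0$.

Let $\Lambda:=\max_j\|x_j\|$. At this point $y$, formula (4.6) remains valid once each $c_{\ell j}$ is changed by $O(\theta^2(1+\Lambda))$ to absorb the rounding and the shift. Freeze these vectors $c_{\ell j}$, and let $T_j$ be the corresponding map from Step 1. Then $G_j(y)=\delta T_j(x_j)$. From (4.5) and (4.7) we obtain
$$
\beta\|\Pi x_j\|^2\le T_j(tv)^T(tv-x_j),\qquad t\in[-1,1].\tag{4.8}
$$

We first bound $\Lambda$. Since
$$\|T_j(0)\|\le\Gamma\max_\ell\|c_{\ell j}\|=O(\theta(1+\Lambda)),$$
the choice $t=0$ in (4.8) gives $\|\Pi x_j\|=O(\sqrt\theta\,(1+\Lambda))$. Next, apply $x_j\ge-\bar v$ at one positive and one negative coordinate of $v$. This gives $|v^Tx_j|\le1+O(\|\Pi x_j\|)$. Therefore
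$$\Lambda\le1+O(\sqrt\theta\,(1+\Lambda)),$$
and so $\Lambda\le2$ for small $\theta$.

Let $s[j]$ be the projection of $v^Tx_j$ onto $[-1,1]$. We have shown that $x_j=s[j]v+O(\sqrt\theta)$. Since $a^Tv=0$,
$$g_j=(Ws+b)[j]\,a+O(\sqrt\theta).$$
For small $\theta$ we also have $\|tB_\ell v+c_{\ell j}\|\le3$. Thus (4.2) and (4.4) give
$$T_j(tv)=\theta D_1g_j+O(\theta^2).$$
Substitute these estimates into (4.8), use $v^TD_1a=1$, and divide by $\theta$. The result is
$$
(t-s[j])\,(Ws+b)[j]\ge-O(\sqrt\theta).\tag{4.9}
$$

**Step 5: Existence and approximate solutions.** The variational inequality for $G$ on the compact convex set $\{y\ge0\mid\|x_j\|\le3\text{ for all }j\}$ has a solution [7]. This solution satisfies (4.7), so $\Lambda\le2$ and the norm constraints are inactive. It therefore solves (1.2), and its entries are at most $3\delta\le1$.

Finally, let $y$ be an $\epsilon$-solution with $\epsilon:=\delta\theta^2$. Put $r:=\min(y,G(y))$ and $\tilde y:=y-r$. Then $0\le\tilde y\perp G(y)-r\ge0$. The matrices have bounded absolute row sums, and risk measures are 1-Lipschitz in the maximum norm. Hence
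$$G(y)-r=G(\tilde y)+w,\qquad\|w\|_\infty=O(\delta\theta^2).$$
Thus $\tilde y$ is an exact solution after every $q(\omega_\ell)$ is shifted by $w$, and Step 4 applies to it. Computing $s$ from $y$ instead of $\tilde y$, with rational approximations of the constants, changes each $s[j]$ by $O(\theta^2)$. So (4.9) still holds, and it implies (4.1) when $\theta$ is small enough. ∎

Together with Example 2.2, the theorem singles out the expected value formulation.

**Corollary 4.1** *Unless all members of $\mathcal R$ are the expectation under one common distribution, finding an approximate solution of (1.2) is PPAD-hard for symmetric positive definite matrices of bounded condition number.*

### 4.2 The recourse problem

We now let $\Omega$ be arbitrary. Suppose the matrices lie in an affine space of dimension $k\ge1$, and put $\tau:=\rho\sqrt{k+1}$.

For $\tau<1$, the solution of $0\le y\perp H(y)\ge0$ is feasible for (3.1). The direct estimate of its cost, however, loses a factor $1/(1-\tau)$. A one-sided proximal term preserves feasibility and reduces this loss to its square root.

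**Algorithm OP:**

**Step 1:** Find the solution $y^0$ of $0\le y\perp E_\omega[F(y,\omega)]\ge0$.

**Step 2:** Find the solution $\hat y$ of
$$0\le y\perp H(y)+(y-y^0)_+\ge0.\tag{4.10}$$

**Step 3:** Return $\hat y$ and the recourse $z(\omega):=(-F(\hat y,\omega))_+$.

**Theorem 4.3** *Let $\tau<1$. Then $\hat y$ is well defined and feasible for (3.1), and every feasible $y^*$ satisfies*
$$V(\hat y)\le\frac{7\,\|d\|}{d_{\min}\sqrt{1-\tau}}\;V(y^*).$$
*For $d=\mathbf 1$, the ratio is $7\sqrt{m/(1-\tau)}$. If $\Omega$ is finite, $\hat y$ can be computed exactly in time polynomial in the input size and $\log(1/(1-\tau))$.*

*Proof:* The solutions of (4.10) are the fixed points of
$$f(y):=\big(\tfrac12(y-H(y))+\tfrac12\min(y,y^0)\big)_+ .$$
By Theorem 3.2, $f$ is a contraction with constant $(1+\tau)/2$. Hence $\hat y$ exists and is unique. Put $\hat z:=(\hat y-y^0)_+$. If $\hat y[i]>0$, then $H(\hat y)[i]=-\hat z[i]\le0$, so $\hat y$ is feasible.

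Let $y^*$ be feasible, and put $\mu:=V(y^*)/d_{\min}$ and $z^*:=(-H(y^*))_+$. Then
$$0\le y^*\perp H(y^*)+z^*\ge0.\tag{4.11}$$
Since $z^*\le(-F(y^*,\omega))_+$ for every $\omega$, we have $\|z^*\|\le\mu$. Since $\rho<1/\sqrt2$, Lemma 3.1 gives $\|y^0-y^*\|\le4\mu$.

Conditions (4.10) and (4.11) imply
$$\big(H(\hat y)+\hat z-H(y^*)-z^*\big)^T(\hat y-y^*)\le0.$$
By Theorem 3.2, $H$ is strongly monotone with modulus $1-\tau$. We also have $\hat z^T(\hat y-y^0)=\|\hat z\|^2$, and $z^*\ge0$ gives $(z^*)^T(\hat y-y^0)\le(z^*)^T\hat z$. Therefore
$$
\begin{aligned}
(1-\tau)\|\hat y-y^*\|^2&\le(z^*-\hat z)^T(\hat y-y^0)+(z^*-\hat z)^T(y^0-y^*)\\
&\le\mu\|\hat z\|-\|\hat z\|^2+4\mu(\mu+\|\hat z\|)\\
&\le\tfrac{41}{4}\mu^2 .
\end{aligned}
$$
The function $V$ is Lipschitz with constant $(1+\rho)\|d\|$, and $(1+\rho)\sqrt{41/4}<6$. Thus
$$V(\hat y)\le V(y^*)+\frac{6\|d\|\mu}{\sqrt{1-\tau}},$$
which gives the stated ratio.

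Now let $\Omega$ be finite. Each of $y^0$ and $\hat y$ is the unique fixed point of a rational piecewise affine contraction. Fixing the pieces that are active at this point gives a rational system of linear equations and inequalities of which it is the only solution. Hence $y^0$, and then $\hat y$, has polynomial encoding length. By Lemma 3.2 and the contraction property, each can be approximated to any polynomial number of digits in the stated time. Rounding by continued fractions [13] recovers it exactly. ∎

The threshold and both exponents in Theorem 4.3 are optimal. The reduction that shows this is given in the appendix.

**Theorem 4.4** *Fix $k\ge1$. Consider (1.1) with $d=\mathbf 1$, with $k+1$ equally likely scenarios, and with symmetric matrices satisfying (1.3).*

*(a) Fix $\epsilon>0$ and $\tau_0>0$. Let $\tau_m\in[\tau_0,1)$, $m\ge1$, be rational numbers computable in time polynomial in $m$. For $\rho=\tau_m/\sqrt{k+1}$, it is NP-hard to approximate the optimal value within the factor*
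$$\frac{m^{1/2-\epsilon}}{\sqrt{1-\tau_m}}.$$

*(b) If $\rho\sqrt{k+1}\ge1$, then for every fixed positive integer $p$ it is NP-hard to approximate the optimal value within the factor $2^{m^p}$.*

For instance, suppose symmetric matrices depend affinely on a single random parameter and $d=\mathbf 1$. Then (1.1) admits an $O(\sqrt m)$-approximation for every fixed $\kappa<3+2\sqrt2$. At $\kappa=3+2\sqrt2$, even a $2^m$-approximation is NP-hard.

## 5 Conclusions

We have located the computational threshold of two here-and-now models under assumption (1.3). For the risk-averse problem, guaranteed uniqueness ends and PPAD-hardness begins at the same value $\rho=1/\Gamma$. For the recourse problem, the best approximation ratio diverges with exponent $1/2$ as $\rho$ approaches $1/\sqrt{k+1}$, unless P = NP.

These are worst-case statements, and matrices with further structure may remain tractable above the thresholds. The factor $m^{\epsilon}$ between Theorems 4.3 and 4.4 remains open, as does an extension of Algorithm OP to problems with upper-level variables.

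## References

[1] X. Chen and M. Fukushima, *Expected residual minimization method for stochastic linear complementarity problems*, Mathematics of Operations Research, 30 (2005), 1022–1038.

[2] F.H. Clarke, Optimization and Nonsmooth Analysis, SIAM, Philadelphia, 1990.

[3] R.W. Cottle and G.B. Dantzig, *A generalization of the linear complementarity problem*, Journal of Combinatorial Theory, 8 (1970), 79–90.

[4] S. Cui, U.V. Shanbhag and F. Yousefian, *Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs*, Mathematical Programming, 198 (2023); arXiv:2104.08406.

[5] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, *Pure-Circuit: Tight inapproximability for PPAD*, Journal of the ACM, 71 (2024).

[6] A. Ehrenmann and Y. Smeers, *Generation capacity expansion in a risky environment: A stochastic equilibrium analysis*, Operations Research, 59 (2011), 1332–1346.

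[7] F. Facchinei and J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[8] A. Fiat and C. Papadimitriou, *When the players are not expectation maximizers*, Algorithmic Game Theory (SAGT 2010), Springer, 2010, 1–14.

[9] M.R. Garey and D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[10] M.R. Garey, D.S. Johnson and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoretical Computer Science, 1 (1976), 237–267.

[11] H. Gérard, V. Leclère and A. Philpott, *On risk averse competitive equilibrium*, Operations Research Letters, 46 (2018), 19–26.

[12] M.S. Gowda and R. Sznajder, *The generalized order linear complementarity problem*, SIAM Journal on Matrix Analysis and Applications, 15 (1994), 779–795.

[13] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

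[14] G. Gürkan, A.Y. Özge and S.M. Robinson, *Sample-path solution of stochastic variational inequalities*, Mathematical Programming, 84 (1999), 313–333.

[15] Z. Huang, L. Khachiyan and K. Sikorski, *Approximating fixed points of weakly contracting mappings*, Journal of Complexity, 15 (1999), 200–213.

[16] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canadian Journal of Mathematics, 12 (1960), 363–366.

[17] G.H. Lin and M. Fukushima, *A class of stochastic mathematical programs with complementarity constraints: Reformulations and algorithms*, manuscript, July 2003; Journal of Industrial and Management Optimization, 1 (2005), 99–122. Statement numbers refer to the manuscript.

[18] A. Rubinstein, *Inapproximability of Nash equilibrium*, SIAM Journal on Computing, 47 (2018), 917–959.

[19] R. Sibson, *Information radius*, Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete, 14 (1969), 149–160.

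[20] Y. Xie and U.V. Shanbhag, *On robust solutions to uncertain linear complementarity problems and their variants*, SIAM Journal on Optimization, 26 (2016), 2120–2159.

## Appendix: Proof of Theorem 4.4

We reduce from the unweighted maximum cut problem, which is NP-complete [9, 10]. The input is a graph with $n\ge2$ vertices and an integer $c$ with $1\le c\le n^2$. The question is whether some cut has at least $c$ edges.

Orient each edge in both directions. Let $r\le n^2$ be the number of arcs, and define $C\in\Re^{r\times n}$ by $(Cw)[(i,j)]:=w[i]-w[j]$. Then $\|C\|\le2n$.

**(a1) Construction.** Let $L:=k+1$. Fix an integer $p_0>2/\epsilon$, and put
$$K:=n^{2p_0},\qquad m:=n+r+KL,\qquad\tau:=\tau_m,\qquad\eta:=1-\tau,$$
$$\lambda:=\frac{\tau}{4Ln^2},\qquad\sigma_0:=\lambda\big(c-\tfrac14\big),\qquad Z:=4\Big(\frac{\sqrt K}{\eta}+n+1\Big).$$
Note that $\lambda c\le1/8$. Choose a rational $\gamma$ with
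$$\frac{\tau\sqrt\eta}{4Ln}\le\gamma\le\frac{\tau\sqrt\eta}{2Ln}.$$

Let $S_\ell\in\Re^{L\times L}$ have the entry $1$ throughout row $\ell$ and column $\ell$, and $-1/(L-1)$ elsewhere. Then
$$S_\ell e_\ell=\mathbf 1,\qquad S_\ell\mathbf 1=Le_\ell,\tag{A.1}$$
and $S_\ell$ vanishes on the orthogonal complement of these two vectors. Hence $\|S_\ell\|=\sqrt L$.

Divide $KL$ coordinates into $L$ groups of size $K$. Let the columns of $U\in\Re^{KL\times L}$ be the indicator vectors of the groups, divided by the integer $\sqrt K$. Thus $U^TU=I$.

The decision is $y=(w,u,g)\in\Re^n\times\Re^r\times\Re^{KL}$. Write
$$h:=g-Z\mathbf 1,\qquad s:=\mathbf 1^TU^Th,\qquad\sigma:=\mathbf 1^Tu,\qquad\Delta:=\sigma-\sigma_0 .$$
The three parts of $F(y,\omega_\ell)$ are
$$
\begin{aligned}
F^w&:=w-\lambda C^Tu-\mathbf 1,\\
F^u&:=u-\lambda Cw-\gamma s\mathbf 1,\\
F^g_\ell&:=h-\frac{\tau^2}{L}US_\ell U^Th-\gamma\Delta\,U\mathbf 1 .
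\end{aligned}
$$
The data are rational and computable in polynomial time, and the matrices are symmetric.

We check (1.3) with $\rho=\tau/\sqrt L$. In $I-M(\omega_\ell)$, the diagonal block for $(w,u)$ has norm at most $2n\lambda\le\rho/2$. The diagonal block for $g$ has norm $\tau\rho$. The block between them has norm $\gamma\sqrt{Lr}\le\rho\sqrt\eta/2$. If the two parts of a vector have norms $a_1$ and $a_2$, the quadratic form is therefore bounded in absolute value by
$$\rho\big(\tfrac12a_1^2+\sqrt\eta\,a_1a_2+\tau a_2^2\big)\le\rho\big(\tfrac34a_1^2+(\eta+\tau)a_2^2\big)\le\rho(a_1^2+a_2^2).$$

**(a2) A large cut gives a small cost.** Suppose a vertex set $J$ defines a cut with $c'\ge c$ edges. Let $w$ equal $(c-\frac14)/c'$ on $J$ and zero elsewhere. Put $u:=\lambda(Cw)_+$ and $h:=0$.

Then $\Delta=0$, so $F^g_\ell=0$ for all $\ell$. Also $0\le u\perp F^u\ge0$. The vector $u$ is supported on arcs leaving $J$, so $F^w[i]\le0$ for $i\in J$. Thus $y$ is feasible for (3.1). Only $F^w$ contributes to the cost, and
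$$V(y)\le n+\lambda\sigma_0\le n+1.\tag{A.2}$$

**(a3) Otherwise every feasible point is expensive.** Suppose every cut has at most $c-1$ edges. We claim that every feasible $y$ satisfies
$$V(y)\ge\Theta:=\frac{\tau^4\sqrt K}{128\,L\,n^3\sqrt\eta}.\tag{A.3}$$

Assume first that some coordinate of $g$ is zero. Then $y$ is at distance at least $Z$ from $y^\circ:=(0,0,Z\mathbf 1)$. Direct substitution gives
$$\|\Phi(y^\circ)\|\le\sqrt n+\gamma\sigma_0\sqrt L\le n+1.$$
Since $1-\rho\ge1/4$, Lemma 3.1 yields $V(y)\ge Z/4-(n+1)\ge\Theta$.

Assume now that $g>0$. Feasibility forces $F^g_\ell\le0$ for all $\ell$. Using (A.1) and $\mathbf 1=\sqrt K\,U\mathbf 1$, we obtain
$$
0\ge\sum_\ell(Ue_\ell)^TF^g_\ell=(1-\tau^2)s-\gamma L\Delta\tag{A.4}
$$
and
$$
V(y)\ge-\frac1L\sum_\ell\mathbf 1^TF^g_\ell=\sqrt K\Big(\gamma L\Delta-\big(1-\tfrac{\tau^2}{L}\big)s\Big)\ge0.\tag{A.5}
$$
The last inequality implies $s_+\le2\gamma L\Delta_+$.

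Feasibility in the other rows gives
$$0\le w\le(1+\lambda\sigma)\mathbf 1,\qquad u\le\lambda(Cw)_++\gamma s_+\mathbf 1.$$
The convex function $\mathbf 1^T(Cw)_+$ attains its maximum over a cube at a vertex. At a vertex of the unit cube, it counts the edges of a cut. Since $2\gamma^2Lr\le1/4$, it follows that
$$\sigma\le\lambda(c-1)(1+\lambda\sigma)+\tfrac14\Delta_+ .$$
Substitute $\sigma=\sigma_0+\Delta$ and use $\lambda c\le1/8$. We get
$$\Delta\le-\tfrac34\lambda+\tfrac1{64}\lambda+\tfrac12\Delta_+ ,$$
and hence $\Delta\le-\lambda/2$.

Since $1-\tau^2\le2\eta$, inequality (A.4) now gives $-s\ge\gamma L\lambda/(4\eta)$. Combining (A.4) with (A.5), we conclude that
$$V(y)\ge\sqrt K\,\tau^2\big(1-\tfrac1L\big)(-s)\ge\frac{\sqrt K\,\tau^2\gamma L\lambda}{8\eta}\ge\Theta .$$
This proves (A.3).

**(a4) The gap.** We have $m\le3KL$ and $n^4\le m^{2/p_0}$. The ratio of the bounds (A.3) and (A.2) is therefore at least
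$$\frac{\tau_0^4}{256\,L\sqrt{3L}}\cdot\frac{m^{1/2-2/p_0}}{\sqrt{1-\tau_m}}.$$
For all large $n$, this exceeds $m^{1/2-\epsilon}/\sqrt{1-\tau_m}$. Part (a) follows.

**(b)** Apply part (a) with $\epsilon=1/2$ and $\tau_m=1-4^{-m^p}$. These instances satisfy (1.3) for every $\rho\ge1/\sqrt{k+1}$, and the factor in part (a) equals $2^{m^p}$. ∎
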